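# A NECESSARY AND SUFFICIENT CONDITION FOR WEAK LOWER SEMI-CONTINUITY OF THE OPTIMAL VALUE FUNCTION IN SMOOTH WORST-CASE PROBLEMS WITH POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Weak lower semi-continuity of a worst-case value function is characterized without inner semi-continuity of the uncertainty set. The objective is assumed to be a differentiable, possibly non-convex, function of a bounded auxiliary quantity, with weak\* continuous values and a weak\*-to-norm continuous gradient. For bounded pointwise constraints on a non-atomic measure space, with Carathéodory data and convex control sets, the criterion reads as follows: every control has a worst case whose gradient makes the Hamiltonian convex in the control. The criterion is applied to robust control of semilinear elliptic equations with control dependent uncertainty. For an implementation error model left untreated by Herzog and Schmidt, an example without any optimal control is given.

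## 1 Introduction

A decision which has to be taken before all data are known can be protected against the least favorable outcome by solving

$$\min_{x\in X}\ \sup_{y\in Y(x)} f(x,y). \tag{1.1}$$

Here $X$ and $Y(x)$ are subsets of normed linear spaces $\mathcal X$ and $\mathcal Y$. In optimal control, $X$ is as a rule only weakly compact. The direct method then calls for weak lower semi-continuity of

$$\varphi(x)=\sup_{y\in Y(x)} f(x,y). \tag{1.2}$$

The classical way to obtain lower semi-continuity of $\varphi$ is to combine lower semi-continuity of $f$ with inner semi-continuity of $Y$; see Hogan [1973], Lignola and Morgan [1992] and, recently, Cotrina et al. [2026]. Herzog and Schmidt [2012, Theorem 2.5] carried this out for weak convergence. The mildest of their three requirements on $Y$ is *weak-weak inner semi-continuity*: whenever $x_n\rightharpoonup\bar x$, each $\bar y\in Y(\bar x)$ is a weak limit of points $y_n\in Y(x_n)$. In their Remark 3.10 they observed that it fails for a natural model of implementation errors, for which they obtained no existence result. The transfer condition of Tian and Zhou [1992] avoids inner semi-continuity, but verifying it amounts to estimating $\varphi$ near $\bar x$. The existence theory for minimax control in Scagliotti [2024] concerns a fixed uncertainty set.

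In this paper inner semi-continuity is replaced by a condition which is *necessary and sufficient*. Suppose that $f(x,y)=F(b(x,y))$, where $b$ is bounded and $F$ is smooth in the sense of Assumption 2.1. Replacing $F$ by a linear functional $\lambda$ gives a linearized value function $\varphi_\lambda$. Under a mixing property, which holds automatically for pointwise constraints and pointwise $b$ on a non-atomic measure space, Theorem 2.6 states:

> $\varphi$ is weakly lower semi-continuous on $X$ if and only if every $x\in X$ has a worst case whose gradient $\lambda$ makes $\varphi_\lambda$ weakly lower semi-continuous on $X$.

Neither convexity of $F$ nor uniqueness of the worst case is required. In control problems $\lambda$ is given by the adjoint state, and the condition becomes convexity of an explicit function of finitely many variables (Theorem 2.10). Theorem 2.6 also contains a local estimate which needs no mixing, and a local characterization for convex $F$. The price is smoothness and boundedness, which the theorem of Herzog and Schmidt does not need. Section 3 treats several elliptic control problems outside the scope of that theorem, including the model of their Remark 3.10.

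The closest characterizations known to us involve no inner maximization. Elbau [2011] characterized weak lower semi-continuity of double integrals by convexity of their partial integrals. Machina [1982] showed that a smooth functional of probability distributions is monotone under mean preserving spreads exactly when its linearizations are; see also Cerreia-Vioglio et al. [2024]. We borrow his idea of integrating linearizations along mixtures, and apply it to a non-differentiable functional of convex sets. Further ingredients are a formula in the manner of Danskin [1967] and a mean value inequality of the type of Clarke and Ledyaev [1994]. Our limit sets play the role of the relaxed adverse controls of Warga [1972].

A simple example shows what is gained. In $L^2(0,1)$, consider

$$\min_{|u|\le 1}\ \max_{|p|\le (1-u^2)/2}\ \Big(\int_0^1 (u+p)\,\mathrm dt\Big)^2+\gamma\int_0^1u^2\,\mathrm dt . \tag{1.3}$$

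Controls with values $\pm1$ admit only $p=0$, and they can converge weakly to $u=0$. Hence weak-weak inner semi-continuity fails. Nevertheless, the value function is weakly lower semi-continuous precisely when $\gamma\ge1$, see Remark 2.11.

## 2 Weak Lower Semi-Continuity via Linearized Value Functions

Let $X\neq\emptyset$, let $Y(x)\ne\emptyset$ for $x\in X$, and write $\operatorname{Graph}_XY=\{(x,y):x\in X,\ y\in Y(x)\}$. For a bounded function $g:X\to\mathbb R$ and $\bar x\in X$, we define the defect

$$\operatorname{def}(g,\bar x)=\sup\Big\{g(\bar x)-\liminf_{n\to\infty}g(x_n):\ X\ni x_n\rightharpoonup\bar x\Big\}\ge0 .$$

We call $g$ weakly lower semi-continuous (w.l.s.c.) at $\bar x$ if the defect vanishes, and w.l.s.c. on $X$ if it vanishes at all points of $X$. Both notions are thus sequential and relative to $X$. The following is assumed throughout the section.

**Assumption 2.1.**

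(A1) *$E$ is a separable Banach space, and $\mathcal Z\subset E^*$ is convex and weak\* compact. It carries the weak\* topology, which is metrizable on $\mathcal Z$. A map $b:\operatorname{Graph}_XY\to\mathcal Z$ is given such that*
$$Z(x):=\text{closure of }\{b(x,y):y\in Y(x)\}$$
*is convex for all $x\in X$.*

(A2) *There are a compact metric space $\Theta$ and a continuous function $F:\Theta\times\mathcal Z\to\mathbb R$ with $f(x,y)=\max_{\theta\in\Theta}F(\theta,b(x,y))$.*

(A3) *There is a map $F':\Theta\times\mathcal Z\to E$, continuous into the norm topology, such that for all $\theta\in\Theta$ and $z,z'\in\mathcal Z$,*
$$\lim_{s\downarrow0}\frac{F(\theta,z+s(z'-z))-F(\theta,z)}{s}=\langle F'(\theta,z),z'-z\rangle .$$

No continuity is imposed on $b$ or $Y$. The parameter $\theta$ allows for additional uncertainty which is independent of $x$, and $\Theta$ may be a singleton. Along any segment in $\mathcal Z$, the function $F(\theta,\cdot)$ is continuous with a continuous right derivative, and hence continuously differentiable.

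**Definition 2.2.** *The **linearized value function** associated with $\lambda\in E$ is*
$$\varphi_\lambda(x)=\sup_{y\in Y(x)}\langle\lambda,b(x,y)\rangle .$$
*The maximizers $(\theta,z)$ of $F$ over $\Theta\times Z(x)$ are the **worst cases** for $x$. The set of their gradients $F'(\theta,z)$ is denoted by $\Lambda_x$.*

### 2.1. Limit Sets of Set-Valued Maps

Let $\mathcal K$ be the family of non-empty closed convex subsets of $\mathcal Z$. With the Hausdorff metric it is compact, being closed in the space of all non-empty closed subsets of $\mathcal Z$. Put $\sigma_A(\lambda)=\max_{z\in A}\langle\lambda,z\rangle$.

The functions $A\mapsto\sigma_A(\lambda)$ are continuous and separate the points of $\mathcal K$. Therefore $A\mapsto\sigma_A$ identifies $\mathcal K$ with a set of functions which is compact for pointwise convergence. This set is convex, since
$$\sigma_{(1-s)A+sB}=(1-s)\sigma_A+s\sigma_B .$$
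Countable convex combinations in $\mathcal K$ are defined through their support functions. They are limits of finite ones.

**Definition 2.3.** *For $x\in X$, let $\mathcal L(x)\subset\mathcal K$ be the closure of the set of all limits $\lim_nZ(x_n)$ with $X\ni x_n\rightharpoonup x$. Let $\mathcal G\subset\mathcal K\times\mathcal K$ be the closure of*
$$\{(Z(x),B):x\in X,\ B\in\mathcal L(x)\}.$$
*We call $Z$ **mixing** if $\mathcal G$ and all sets $\mathcal L(x)$ are convex.*

Let $\mathcal R$ be the closure of $\{Z(x):x\in X\}$. Then $\mathcal G\subset\mathcal R\times\mathcal R$, and constant sequences show that $(A,A)\in\mathcal G$ for all $A\in\mathcal R$. Thus $\mathcal R$ is a projection of $\mathcal G$, and it is convex if $Z$ is mixing.

**Proposition 2.4.** *If $\Psi:\mathcal K\to\mathbb R$ is continuous, then*
$$\operatorname{def}(\Psi\circ Z,x)=\max_{B\in\mathcal L(x)}\big[\Psi(Z(x))-\Psi(B)\big].$$
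*Moreover, $\Psi\circ Z$ is w.l.s.c. on $X$ if and only if $\Psi(A)\le\Psi(B)$ for all $(A,B)\in\mathcal G$.*

*Proof.* Any sequence $x_n\rightharpoonup x$ has a subsequence along which $\Psi(Z(x_n))$ tends to its lower limit and $Z(x_n)$ converges. Both claims now follow from the continuity of $\Psi$. ☐

### 2.2. Linearization of the Maximum

For $A\in\mathcal K$ define
$$\Phi(A)=\max_{\Theta\times A}F,\qquad \Lambda(A)=\{F'(\theta,z):(\theta,z)\in\Theta\times A,\ F(\theta,z)=\Phi(A)\}.$$
The set $\Lambda(A)\subset E$ is non-empty and compact. We have
$$\varphi(x)=\Phi(Z(x)),\qquad \varphi_\lambda(x)=\sigma_{Z(x)}(\lambda),\qquad \Lambda_x=\Lambda(Z(x)).$$

**Lemma 2.5.** *Let $A,B\in\mathcal K$ and $C_s=(1-s)A+sB$.*

*(i) $\Phi$ is continuous. If $A_n\to A$ and $\lambda_n\in\Lambda(A_n)$, then a subsequence of $\{\lambda_n\}$ converges in $E$ to an element of $\Lambda(A)$.*

*(ii) We have*
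$$\lim_{s\downarrow0}\frac{\Phi(C_s)-\Phi(A)}{s}=\max_{\lambda\in\Lambda(A)}\big[\sigma_B(\lambda)-\sigma_A(\lambda)\big].$$

*(iii) For every choice of $\lambda_s\in\Lambda(C_s)$, $0\le s<1$,*
$$\Phi(B)-\Phi(A)\ge\inf_{0\le s<1}\big[\sigma_B(\lambda_s)-\sigma_A(\lambda_s)\big].$$

*Proof.* (i): Continuity of $\Phi$ follows from the uniform continuity of $F$. Write $\lambda_n=F'(\theta_n,z_n)$ with maximizers $(\theta_n,z_n)$ for $A_n$. A subsequence converges to some $(\theta,z)\in\Theta\times A$, and $F(\theta,z)=\lim\Phi(A_n)=\Phi(A)$. The continuity of $F'$ gives the claim.

(ii): Let $(\theta,a)$ be a maximizer for $A$ and $\lambda=F'(\theta,a)$. Since $A$ is convex, (A3) gives
$$\langle\lambda,a\rangle=\sigma_A(\lambda). \tag{2.1}$$
Choose $c\in B$ with $\langle\lambda,c\rangle=\sigma_B(\lambda)$. Then $\Phi(C_s)\ge F(\theta,a+s(c-a))$. Hence the lower limit of the difference quotient is at least $\sigma_B(\lambda)-\sigma_A(\lambda)$.

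Now let $s_n\downarrow0$ realize the upper limit. Take maximizers $(\theta_n,z_n)$ for $C_{s_n}$ and write $z_n=a_n+s_n(c_n-a_n)$ with $a_n\in A$ and $c_n\in B$. We may assume $(\theta_n,a_n,c_n)\to(\theta,a,c)$. As in (i), $(\theta,a)$ is a maximizer for $A$. The mean value theorem provides $\zeta_n\in[a_n,z_n]$ such that
$$\frac{\Phi(C_{s_n})-\Phi(A)}{s_n}\le\frac{F(\theta_n,z_n)-F(\theta_n,a_n)}{s_n}=\langle F'(\theta_n,\zeta_n),c_n-a_n\rangle .$$
The gradients converge in norm to $\lambda=F'(\theta,a)$, and $\mathcal Z$ is bounded. So the right hand side tends to $\langle\lambda,c-a\rangle$. By (2.1) this is at most $\sigma_B(\lambda)-\sigma_A(\lambda)$.

(iii): We have $C_{s+h}=(1-\tau)C_s+\tau B$ with $\tau=h/(1-s)$. By (ii), the continuous function $s\mapsto\Phi(C_s)$ has at each $s\in[0,1)$ a right derivative which is at least
$$\frac{\sigma_B(\lambda_s)-\sigma_{C_s}(\lambda_s)}{1-s}=\sigma_B(\lambda_s)-\sigma_A(\lambda_s).$$
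The mean value inequality for right derivatives completes the proof. ☐

We are now in a position to state the main theorem.

**Theorem 2.6** (Characterization of Weak Lower Semi-Continuity)**.** *Let Assumption 2.1 hold and let $\bar x\in X$.*

*(a) We have*
$$\operatorname{def}(\varphi,\bar x)\le\sup\{\operatorname{def}(\varphi_\lambda,\bar x):\lambda\in F'(\Theta\times\mathcal Z)\}.$$
*In particular, $\varphi$ is w.l.s.c. at $\bar x$ if these functions $\varphi_\lambda$ are.*

*(b) Let $Z$ be mixing. Then $\varphi$ is w.l.s.c. on $X$ if and only if, for every $x\in X$, there exists $\lambda\in\Lambda_x$ such that $\varphi_\lambda$ is w.l.s.c. on $X$.*

*(c) Let $Z$ be mixing. If $\varphi$ is w.l.s.c. at $\bar x$, then there is a Borel probability measure $\pi$ on $\Lambda_{\bar x}$ such that $\int\varphi_\lambda\,\mathrm d\pi(\lambda)$ is w.l.s.c. at $\bar x$. The converse holds if all functions $F(\theta,\cdot)$ are convex.*

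Inner semi-continuity of $Z$ would make $\varphi_\lambda$ w.l.s.c. for *all* $\lambda\in E$. Part (a) tests only gradients of $F$, and part (b) only one gradient for each $x$.

*Proof.* (a): Let $A=Z(\bar x)$ and $B\in\mathcal L(\bar x)$, and choose any $\lambda_s\in\Lambda((1-s)A+sB)$. Lemma 2.5 (iii) and Proposition 2.4 yield
$$\Phi(A)-\Phi(B)\le\sup_s\big[\sigma_A(\lambda_s)-\sigma_B(\lambda_s)\big]\le\sup_s\operatorname{def}(\varphi_{\lambda_s},\bar x).$$
Maximizing over $B$ proves the claim.

(b): Let $W$ be the set of all $\lambda\in E$ for which $\varphi_\lambda$ is w.l.s.c. on $X$. By Proposition 2.4,
$$W=\{\lambda\in E:\sigma_A(\lambda)\le\sigma_B(\lambda)\text{ for all }(A,B)\in\mathcal G\},$$
so $W$ is closed.

*Sufficiency.* Suppose that $\Lambda(Z(x))$ meets $W$ for all $x\in X$. By Lemma 2.5 (i), $\Lambda(C)$ meets $W$ for all $C\in\mathcal R$. Let $(A,B)\in\mathcal G$. Since $\mathcal R$ is convex, we can choose
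$$\lambda_s\in\Lambda((1-s)A+sB)\cap W\qquad\text{for all }s\in[0,1).$$
Lemma 2.5 (iii) gives $\Phi(A)\le\Phi(B)$. By Proposition 2.4, $\varphi$ is w.l.s.c. on $X$.

*Necessity.* Suppose that $\Phi(A)\le\Phi(B)$ on $\mathcal G$, and fix $x\in X$. We perturb $Z(x)$ in such a way that all pairs in $\mathcal G$ can be tested at one and the same set. Let $\{(A_j,B_j)\}_{j\ge1}$ be dense in $\mathcal G$. For $0<\varepsilon<1$, put
$$D^\varepsilon=(1-\varepsilon)Z(x)+\varepsilon\sum_{i=1}^\infty2^{-i}B_i .$$
Let $D^\varepsilon_j$ be the same combination with the single term $B_j$ replaced by $A_j$.

The pair $(D_j^\varepsilon,D^\varepsilon)$ is a countable convex combination of $(A_j,B_j)$ and of diagonal elements of $\mathcal G$. Since $\mathcal G$ is closed and convex, this pair belongs to $\mathcal G$, and so does $(D^\varepsilon,D^\varepsilon)$. Consequently $((1-s)D^\varepsilon+sD_j^\varepsilon,\,D^\varepsilon)\in\mathcal G$, and
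$$\Phi\big((1-s)D^\varepsilon+sD^\varepsilon_j\big)\le\Phi(D^\varepsilon)\qquad\text{for }0\le s\le1 .$$
Lemma 2.5 (ii) shows that every $\lambda\in\Lambda(D^\varepsilon)$ satisfies
$$0\ge\sigma_{D^\varepsilon_j}(\lambda)-\sigma_{D^\varepsilon}(\lambda)=\varepsilon2^{-j}\big[\sigma_{A_j}(\lambda)-\sigma_{B_j}(\lambda)\big]\qquad\text{for all }j .$$
By density, $\Lambda(D^\varepsilon)\subset W$. Finally, $D^\varepsilon\to Z(x)$ as $\varepsilon\downarrow0$, and Lemma 2.5 (i) produces an element of $\Lambda_x\cap W$.

(c): Let $A=Z(\bar x)$, and let $\varphi$ be w.l.s.c. at $\bar x$. For $B\in\mathcal L(\bar x)$ we have $(1-s)A+sB\in\mathcal L(\bar x)$, and thus $\Phi((1-s)A+sB)\ge\Phi(A)$. By Lemma 2.5 (ii), the maximum of $\sigma_B-\sigma_A$ over $\Lambda_{\bar x}$ is non-negative. So the convex set
$$\{(\sigma_B-\sigma_A)|_{\Lambda_{\bar x}}:B\in\mathcal L(\bar x)\}\subset C(\Lambda_{\bar x})$$
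is disjoint from the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ with
$$\int(\sigma_B-\sigma_A)\,\mathrm d\pi\ge0\qquad\text{for all }B\in\mathcal L(\bar x). \tag{2.2}$$
Apply Proposition 2.4 to the continuous function $B\mapsto\int\sigma_B\,\mathrm d\pi$. It shows that (2.2) holds exactly when $\int\varphi_\lambda\,\mathrm d\pi$ is w.l.s.c. at $\bar x$.

If the functions $F(\theta,\cdot)$ are convex, then the gradient inequality and (2.1) give
$$\Phi(B)\ge\Phi(A)+\sigma_B(\lambda)-\sigma_A(\lambda)\qquad\text{for all }\lambda\in\Lambda_{\bar x}.$$
Integrating and using (2.2), we obtain $\Phi(B)\ge\Phi(A)$ on $\mathcal L(\bar x)$. This proves the converse. ☐

**Remark 2.7.** (1) Let $\mathcal X$ and $\mathcal Y$ be separable and reflexive, and let $Y$ have convex values and a bounded graph. Take $b(x,y)=(x,y)$ and a closed ball $\mathcal Z$. Weak-weak inner semi-continuity at $\bar x$ makes every $\varphi_\lambda$ w.l.s.c. at $\bar x$. By the Stone–Weierstrass theorem, any weakly lower semi-continuous $f:\mathcal Z\to\mathbb R\cup\{\infty\}$ is a supremum of polynomials in finitely many elements of $E$, and these satisfy (A3). Since suprema commute, part (a) recovers Herzog and Schmidt [2012, Theorem 2.5 (b)] in this setting. We do not claim to recover it for arbitrary $Y$.

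(2) Without mixing, both implications in (b) can fail. Let $X=[-1,1]$ and $E=\mathbb R$, and let $b$ depend on $x$ only.

- If $b(0)=1$, $b=0$ elsewhere and $F(z)=3z^2-2z^3$, then $\Lambda_x=\{0\}$ for all $x$, but $\varphi$ is not lower semi-continuous.
- If $b=\operatorname{sgn}$ and $F(z)=z^2$, then $\varphi$ is lower semi-continuous. However, $\Lambda_1=\{2\}$, and $\varphi_2=2\operatorname{sgn}$ is not.

### 2.3. Pointwise Constraints

We now write $u$ and $p$ in place of $x$ and $y$. Let $(\Gamma,\mu)$ be a complete, finite, non-atomic measure space with separable $L^1(\Gamma)$. For some $1\le r<\infty$, let
$$\mathcal X=L^r(\Gamma;\mathbb R^{k_1}),\qquad \mathcal Y=L^r(\Gamma;\mathbb R^{k_2}),\qquad E=L^1(\Gamma;\mathbb R^k).$$
For every $s\in[0,1]$ there are measurable sets $T_j$ with
$$\chi_{T_j}\to s\quad\text{weakly* in }L^\infty(\Gamma). \tag{2.3}$$
To see this, apply Lyapunov's convexity theorem to the first $j$ members of a dense sequence in $L^1(\Gamma)$.

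We write $u\oplus_Tu'=\chi_Tu+\chi_{\Gamma\setminus T}u'$. A set of functions is *decomposable* if it is stable under $\oplus_T$ for all measurable $T$.

**Proposition 2.8.** *Suppose that $\operatorname{Graph}_XY$ is decomposable. Let $b(u,p)(t)=\beta(t,u(t),p(t))$, with $\|b(u,p)\|_{L^\infty}\le R$ on this graph. Then the convexity of $Z(u)$ required in (A1) holds automatically, and $Z$ is mixing.*

*Proof.* Fix $s$ and sets $T_j$ as in (2.3). For $p,p'\in Y(u)$, the functions $b(u,p\oplus_{T_j}p')$ converge weakly\* to $s\,b(u,p)+(1-s)\,b(u,p')$. Hence $Z(u)$ is convex.

Let $u,u'\in X$. By decomposability, $u\oplus_Tu'\in X$, and $Y(u\oplus_Tu')$ contains $p\oplus_Tp'$ for all $p\in Y(u)$ and $p'\in Y(u')$. Every $p''\in Y(u\oplus_Tu')$ is of this form, because $p''\oplus_Tp\in Y(u)$ and $p'\oplus_Tp''\in Y(u')$. Therefore
$$\varphi_\lambda(u\oplus_Tu')=\varphi_{\chi_T\lambda}(u)+\varphi_{\chi_{\Gamma\setminus T}\lambda}(u'). \tag{2.4}$$

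Taking $u'=u$ shows that $T\mapsto\sigma_{Z(u)}(\chi_T\lambda)$ is finitely additive. Its modulus is at most $R\int_T|\lambda|\,\mathrm d\mu$. Both properties pass to $T\mapsto\sigma_B(\chi_T\lambda)$ for all $B\in\mathcal R$. This set function thus has a density in $L^1(\Gamma)$, and (2.3) implies
$$\sigma_B(\chi_{T_j}\lambda)\to s\,\sigma_B(\lambda),\qquad \sigma_B(\chi_{\Gamma\setminus T_j}\lambda)\to(1-s)\,\sigma_B(\lambda). \tag{2.5}$$

Now let $u_n\rightharpoonup u$ and $u_n'\rightharpoonup u'$ in $X$, with $Z(u_n)\to B$ and $Z(u_n')\to B'$. For fixed $j$,
$$u_n\oplus_{T_j}u'_n\rightharpoonup u^j:=u\oplus_{T_j}u'.$$
By (2.4), the sets $Z(u_n\oplus_{T_j}u_n')$ converge to some $B^j\in\mathcal L(u^j)$ with
$$\sigma_{B^j}(\lambda)=\sigma_B(\chi_{T_j}\lambda)+\sigma_{B'}(\chi_{\Gamma\setminus T_j}\lambda).$$
From (2.4) and (2.5) we infer
$$(Z(u^j),B^j)\to s\,(Z(u),B)+(1-s)\,(Z(u'),B').$$
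The limit belongs to $\mathcal G$. Since pairs of the kind considered are dense in $\mathcal G$, this set is convex. If $u'=u$, then $u^j=u$, and the same argument shows that $\mathcal L(u)$ is convex. ☐

Under standard conditions on the data, the functions $\varphi_\lambda$ can be computed.

**Assumption 2.9.** *The feasible sets are*
$$X=U_{\rm ad}=\{u:u(t)\in U(t)\text{ a.e.}\},\qquad Y(u)=P_{\rm ad}(u)=\{p:p(t)\in P(t,u(t))\text{ a.e.}\},$$
*and $b(u,p)=\beta(\cdot,u,p)$, where:*

(P1) *$U$ is measurable with non-empty compact convex values.*

(P2) *$P(t,v)$ is non-empty and compact, measurable in $t$, and continuous in $v$ for the Hausdorff metric.*

(P3) *$\beta(t,v,q)$ is measurable in $t$ and continuous in $(v,q)$.*

(P4) *$|v|+|q|+|\beta(t,v,q)|$ is uniformly bounded for $v\in U(t)$ and $q\in P(t,v)$.*

Data given only for $v\in U(t)$ are extended by means of the projection onto $U(t)$. We define the Hamiltonian
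$$H(t,v,\xi)=\max_{q\in P(t,v)}\xi\cdot\beta(t,v,q),\qquad \xi\in\mathbb R^k .$$

**Theorem 2.10** (Hamiltonian Criterion)**.** *Let Assumption 2.9 hold, and let (A2) and (A3) hold on a convex weak\* compact set $\mathcal Z$ containing the values of $b$. Then $\varphi$ is w.l.s.c. on $U_{\rm ad}$ if and only if, for every $u\in U_{\rm ad}$, there is $\lambda\in\Lambda_u$ such that*
$$v\mapsto H(t,v,\lambda(t))\quad\text{is convex on }U(t)\text{ for almost all }t. \tag{2.6}$$
*In this case, problem (1.1) has a solution.*

*Proof.* By Proposition 2.8 and Theorem 2.6 (b), it suffices to show that (2.6) holds exactly when $\varphi_\lambda$ is w.l.s.c. on $U_{\rm ad}$. This step is classical, and we recall the argument.

Put $h(t,v)=H(t,v,\lambda(t))$. This is a Carathéodory function, bounded on $U(t)$ by a multiple of $|\lambda(t)|$. Interchanging supremum and integral [Rockafellar and Wets, 1998, Theorem 14.60] gives
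$$\varphi_\lambda(u)=\int_\Gamma h(t,u(t))\,\mathrm d\mu .$$
Under (2.6), this functional is convex and strongly continuous on $U_{\rm ad}$, and hence w.l.s.c.

Conversely, let $\varphi_\lambda$ be w.l.s.c. Take $u,u'\in U_{\rm ad}$, $\bar u=(u+u')/2$, a measurable set $T$, and sets $T_j$ as in (2.3) with $s=1/2$. Then $(u\oplus_{T_j}u')\oplus_T\bar u\rightharpoonup\bar u$, and so
$$\int_Th(t,\bar u)\,\mathrm d\mu\le\frac12\int_T\big[h(t,u)+h(t,u')\big]\,\mathrm d\mu .$$
As $T$ is arbitrary, the integrands satisfy the same inequality almost everywhere. Let $u$ and $u'$ run through a countable family of measurable selections whose values are dense in $U(t)$. By continuity, $h(t,\cdot)$ is midpoint convex, and thus convex, for almost all $t$.

Existence follows because $U_{\rm ad}$ is weakly sequentially compact. ☐

**Remark 2.11.** (1) Suppose that $P_{\rm ad}$ is weakly-weakly inner semi-continuous at all points of $U_{\rm ad}$. For $\beta=q$, every $\varphi_\lambda$ is then w.l.s.c. If $P(t,v)=[p_-(t,v),p_+(t,v)]$, the preceding proof with $\lambda\equiv\pm1$ shows that $p_+(t,\cdot)$ must be convex and $p_-(t,\cdot)$ concave. Theorem 2.10 has no such restriction.

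(2) In (1.3), take $\beta=(v+q,\gamma v^2)$ and $F(z)=(\int z_1)^2+\int z_2$. The worst-case gradients are constants $(w,1)$ with $|w|\le2$, and $w=2$ for $u\equiv1$. The Hamiltonian is $\gamma v^2+wv+|w|(1-v^2)/2$. This gives the threshold $\gamma\ge1$.

(3) One cannot demand (2.6) for *all* $\lambda\in\Lambda_u$. Let $U=[-1,1]$, $\beta=-v^2$, $\Theta=\{0,1\}$ and $F(\theta,z)=\theta\int z$. Then $\varphi\equiv0$, while $\lambda\equiv1$ belongs to $\Lambda_0$ and gives $H=-v^2$.

## 3 Application to Robust Control with Control Dependent Uncertainty

From now on, $x$ denotes the spatial variable and $y$ the state, and $\mu$ is the surface measure on $\Gamma=\partial\Omega$. We consider
$$\min_{u\in U_{\rm ad}}\ \max_{p\in P_{\rm ad}(u)}\ \int_\Omega\phi(x,y)\,\mathrm dx+\int_\Gamma\psi(x,u)\,\mathrm d\mu, \tag{3.1}$$
where $U_{\rm ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$ and
$$-\Delta y+d(x,y)=0\ \text{ in }\Omega,\qquad \partial_ny+\alpha y=g\ \text{ on }\Gamma. \tag{3.2}$$
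The dependence of $\alpha$ and $g$ on $(u,p)$ is specified in each subsection.

**Assumption 3.1.**

(E1) *$\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, and $u_a,u_b\in L^\infty(\Gamma)$ satisfy $u_a<u_b$ a.e.*

(E2) *$d$, $\phi$ and $\psi$ are measurable in $x$ and continuously differentiable in their second argument, and $d_y\ge0$.*

(E3) *$d$, $d_y$, $\phi$, $\phi_y$ and $\psi$ are bounded, uniformly in $x$, on bounded sets of the second argument.*

This assumption is in force for the whole section. For $0<\varepsilon\le R$, let
$$\mathcal Z_0=\{(\alpha,g)\in L^\infty(\Gamma)^2:\varepsilon\le\alpha\le R,\ |g|\le R\}.$$
For $(\alpha,g)\in\mathcal Z_0$, equation (3.2) has a unique solution in $H^1(\Omega)\cap L^\infty(\Omega)$, bounded in this space uniformly on $\mathcal Z_0$; see [Tröltzsch, 2010, Theorem 4.8] and [Herzog and Schmidt, 2012, Lemma 3.2 (a)]. The adjoint state $w\in H^1(\Omega)$ is defined by
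$$-\Delta w+d_y(x,y)\,w=\phi_y(x,y)\ \text{ in }\Omega,\qquad\partial_nw+\alpha w=0\ \text{ on }\Gamma. \tag{3.3}$$
Let $w_\varepsilon\ge0$ be the bounded solution of $-\Delta w_\varepsilon=1$, $\partial_nw_\varepsilon+\varepsilon w_\varepsilon=0$. The weak maximum principle gives
$$|w|\le\|\phi_y(\cdot,y)\|_{L^\infty(\Omega)}\,w_\varepsilon . \tag{3.4}$$

**Lemma 3.2.** *The function $J(\alpha,g)=\int_\Omega\phi(x,y)\,\mathrm dx$ is weak\* continuous on $\mathcal Z_0$ and satisfies (A3) with $J'(\alpha,g)=(-wy,\,w)|_\Gamma$.*

*Proof.* Let $(\alpha_n,g_n)\to(\alpha,g)$ weakly\*. A subsequence of the states $y_n$ converges weakly in $H^1(\Omega)$, strongly in $L^2(\Gamma)$, and boundedly almost everywhere in $\Omega$. This allows us to pass to the limit in the weak form of (3.2). By uniqueness, the limit is $y$, and the whole sequence converges in $L^2(\Omega)$ and $L^2(\Gamma)$.

The functions $d_y(\cdot,y_n)\ge0$ and $\phi_y(\cdot,y_n)$ are then uniformly bounded and converge in measure. The adjoint states $w_n$ are bounded in $H^1(\Omega)$ by coercivity, and the same reasoning shows that $w_n\to w$ in $L^2(\Gamma)$. Hence $J$ is continuous, and $(-wy,w)$ is continuous with values in $L^1(\Gamma)^2$.

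Next let $y_s$ be the state for $(\alpha+s\alpha',g+sg')\in\mathcal Z_0$. Put
$$c_s=\int_0^1d_y(\cdot,y+\tau(y_s-y))\,\mathrm d\tau,\qquad e_s=\int_0^1\phi_y(\cdot,y+\tau(y_s-y))\,\mathrm d\tau .$$
The quotient $\eta_s=(y_s-y)/s$ solves
$$-\Delta\eta_s+c_s\eta_s=0,\qquad \partial_n\eta_s+\alpha\eta_s=g'-\alpha'y_s.$$
Let $\tilde w_s$ solve (3.3) with $c_s$ and $e_s$ in place of $d_y$ and $\phi_y$. Testing each equation with the solution of the other gives
$$\frac{J(\alpha+s\alpha',g+sg')-J(\alpha,g)}s=\int_\Omega e_s\eta_s\,\mathrm dx=\int_\Gamma\tilde w_s\,(g'-\alpha'y_s)\,\mathrm d\mu .$$
As above, $y_s\to y$ and $\tilde w_s\to w$ in $L^2(\Gamma)$ as $s\downarrow0$. ☐

Theorem 2.10 therefore applies with
$$b(u,p)=(\alpha,g,\psi(\cdot,u)),\qquad F(z)=J(z_1,z_2)+\int_\Gamma z_3\,\mathrm d\mu .$$
In the models below, $b$ is affine and weak\* continuous in $p$, and $P_{\rm ad}(u)$ is weak\* compact. The worst cases are thus given by the actual maximizers $p$ in (3.1). We call the associated $(y,w)$ a *worst-case pair* for $u$. Its Hamiltonian is
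$$h(x,v)=\psi(x,v)+\max_{q\in P(x,v)}w(x)\big[g(v,q)-\alpha(v,q)\,y(x)\big]. \tag{3.5}$$

### 3.1. Uncertain Control Dependent Coefficient

Let the heat transfer coefficient follow an uncertain law $m$ of the exterior temperature $u$:
$$\partial_ny+p\,(y-u)=0,\qquad P_{\rm ad}(u)=\{p:|p-m(u)|\le p_\delta\}. \tag{3.6}$$
Here $m\in C^2(\mathbb R)$ and $0\le p_\delta\in L^\infty(\Gamma)$, with $m(v)-p_\delta(x)\ge\varepsilon>0$ for $v\in[u_a(x),u_b(x)]$. By Remark 2.11 (1), weak-weak inner semi-continuity fails unless $m$ is affine on almost all of these intervals.

**Theorem 3.3.** *Let $\psi(x,\cdot)\in C^2(\mathbb R)$. The value function of (3.1), (3.6) is w.l.s.c. on $U_{\rm ad}$ if and only if every $u\in U_{\rm ad}$ has a worst-case pair such that*
$$\psi_{vv}(x,v)+w(x)\big[m''(v)(v-y(x))+2m'(v)\big]\ge0$$
*for almost all $x\in\Gamma$ and all $v\in[u_a(x),u_b(x)]$. In particular, there is a constant $\gamma_0$, independent of $\psi$, such that an optimal control exists whenever $\psi_{vv}\ge\gamma_0$.*

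*Proof.* With $(\alpha,g)=(q,qv)$, formula (3.5) becomes
$$h(x,v)=\big[\psi(x,v)+w\,m(v)(v-y)\big]+p_\delta|w|\,|v-y| .$$
The last term is convex in $v$ and affine on either side of $v=y$. Hence $h(x,\cdot)$ is convex exactly when the continuous second derivative of the bracket is non-negative. Theorem 2.10 gives the equivalence. The last claim follows because $y$ and, by (3.4), $w$ are bounded independently of $u$, $p$ and $\psi$. ☐

### 3.2. Implementation Error with Saturation

Now let $\alpha=1$ and $g=u+p$. The model of Herzog and Schmidt [2012, Remark 3.10] is
$$P_{\rm ad}(u)=\{p:\ u_a\le u+p\le u_b,\ |p-p_0|\le p_\delta\}, \tag{3.7}$$
with $p_0,p_\delta\in L^\infty(\Gamma)$. They showed that the hypothesis of their theorem fails for this model. We show that its conclusion fails as well, apart from a degenerate case.

**Theorem 3.4.** *Let $\psi(x,\cdot)$ be convex, and let $|p_0|<p_\delta$ and $|p_0|+p_\delta<u_b-u_a$ a.e. The value function of (3.1), (3.7) is w.l.s.c. on $U_{\rm ad}$ if and only if the worst-case state cost*
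$$\varphi^0(u)=\max_{p\in P_{\rm ad}(u)}J(1,u+p)$$
*is constant on $U_{\rm ad}$.*

*Proof.* If $\varphi^0$ is constant, then $\varphi$ is convex and strongly continuous, and hence w.l.s.c.

Conversely, let $\varphi$ be w.l.s.c. For $u(x)=v$, the applied control $u+p$ ranges between
$$g_-(v)=\max\{v+p_0-p_\delta,\,u_a\}\quad\text{and}\quad g_+(v)=\min\{v+p_0+p_\delta,\,u_b\}.$$
Thus $h=\psi+w^+g_+-w^-g_-$, where $w^\pm=\max\{\pm w,0\}$. Each of $g_+$ and $-g_-$ has a concave kink inside $(u_a,u_b)$, while $\psi(x,\cdot)$ is differentiable. So $h(x,\cdot)$ can be convex only if $w(x)=0$. By Theorem 2.10, every $u$ has a worst-case pair with $w|_\Gamma=0$.

Now consider the problem with $b(u,p)=u+p$ and $F=J(1,\cdot)$. It has the value function $\varphi^0$ and the same maximizers $p$, so $0\in\Lambda_u$ for all $u$. By Lemma 2.5 (i), $0\in\Lambda(C)$ for all $C$ in the corresponding set $\mathcal R$, which is convex by Proposition 2.8. Lemma 2.5 (iii) with $\lambda_s=0$ gives $\Phi(B)\ge\Phi(A)$ for all $A,B\in\mathcal R$. Hence $\varphi^0$ is constant. ☐

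Solutions may indeed be lost, even for a linear equation and a positive control cost. In the rest of the paper we take
$$d=0,\qquad\phi(x,y)=y^2,\qquad\psi(x,v)=\gamma v^2. \tag{3.8}$$
The solution operator $S:L^2(\Gamma)\to L^2(\Omega)$, $g\mapsto y$, is then linear, compact, injective and order preserving. With $w_1$ denoting $w_\varepsilon$ for $\varepsilon=1$, it satisfies
$$S1=1,\qquad \int_\Omega Sg\,\mathrm dx=\int_\Gamma w_1\,g\,\mathrm d\mu .$$
On the unit ball, $w_1(x)=(3-|x|^2)/(2N)$, so $w_1=1/N$ on $\Gamma$.

**Theorem 3.5.** *Let $\Omega$ be the unit ball, $u_b=-u_a=2$, $p_0=0$, $p_\delta=1$ and $0\le\gamma\le1/(8N)$. Then problem (3.1), (3.7), (3.8) has the infimum $\varphi_*=|\Omega|/4+4\gamma\mu(\Gamma)$, and it has no solution.*

*Proof.* Write $g_\pm=c\pm(\tfrac12+e)$, where
$$c=\tfrac12(g_++g_-),\qquad e(v)=\tfrac12\min\{1,\,2-|v|\}.$$
The maximum over $p$ is at least the average of the two values obtained for $u+p=g_\pm(u)$. By the parallelogram law in $L^2(\Omega)$,
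$$\varphi^0(u)\ge\|Sc(u)\|^2+\big\|\tfrac12+Se(u)\big\|^2=\|Sc(u)\|^2+\|Se(u)\|^2+\frac{|\Omega|}4+\frac1N\int_\Gamma e(u)\,\mathrm d\mu .$$
On $[-2,2]$ we have $4-v^2\le8e(v)$, and therefore $e(v)/N+\gamma v^2\ge4\gamma$. It follows that
$$\varphi(u)\ge\varphi_*+\|Sc(u)\|^2+\|Se(u)\|^2 .$$
The function $e$ vanishes only at $\pm2$, where $c=\pm3/2$. Since $S$ is injective, $\varphi(u)>\varphi_*$ for all $u\in U_{\rm ad}$.

By (2.3) there are controls $u_n$ with values $\pm2$ and $u_n\rightharpoonup0$. For $p\in P_{\rm ad}(u_n)$ we have $u_n+p=\frac34u_n+q$ with $|q|\le\frac12$, and thus $|Sq|\le\frac12$. Since $S$ is compact,
$$\varphi(u_n)\le\Big(\tfrac34\|Su_n\|+\tfrac12|\Omega|^{1/2}\Big)^2+4\gamma\mu(\Gamma)\to\varphi_* .$$
So $\varphi_*$ is the infimum, and it is not attained. ☐

### 3.3. Implementation Error with a Smooth Bound

The obstruction in Theorem 3.4 comes from the kinks of $g_\pm$. As an alternative to (3.7), let $u_b=-u_a=1$, $0<\kappa\le1/2$ and
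$$P_{\rm ad}(u)=\{p:|p|\le\kappa\,(1-u^2)\}. \tag{3.9}$$
The applied control $g=u+p$ again respects the control bounds. By Remark 2.11 (1), weak-weak inner semi-continuity again fails.

**Theorem 3.6.** *The value function of (3.1), (3.8), (3.9) is w.l.s.c. on $U_{\rm ad}$ if and only if*
$$\gamma\ge2\kappa\,\|w_1\|_{L^\infty(\Gamma)} .$$
*In this case an optimal control exists. On the unit ball the condition reads $\gamma\ge2\kappa/N$.*

*Proof.* By (3.5),
$$h(x,v)=\gamma v^2+wv+\kappa|w|(1-v^2),$$
which is convex in $v$ exactly when $\kappa|w(x)|\le\gamma$. From $|u+p|\le1$ we get $|y|\le1$, and (3.4) gives $|w|\le2w_1$ for every worst-case pair. For $u\equiv1$ the only admissible error is $p=0$, and then $y\equiv1$ and $w=2w_1$. Theorem 2.10 yields both implications and the existence of a solution. ☐
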